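# Noise-assisted boundary control of high-dimensional semilinear heat equations with one actuator and one sensor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boundary controllers for heat equations on an $M$-dimensional box ($M\ge2$) are usually designed with at least as many actuators and sensors as the largest multiplicity of an unstable eigenvalue. This paper shows that multiplicative noise in the plant can reduce both numbers to one. The noise is driven by a single unobserved Brownian motion. On the controlled face it is assumed linear in the state, with a known coefficient whose level sets in some open patch have measure zero. For a generic shape function on that patch and any $0<p<1$, we construct finite-dimensional periodic sampled-data controllers that give exponential stability in the $p$th moment and almost surely. First, any mean-square exponentially stabilizing, finite-dimensional Lipschitz design on the patch can be reduced to one channel, with an arbitrarily small loss of decay rate. Second, one channel handles any globally Lipschitz drift at any decay rate if the noise is weak enough. For linear drift with a multiple unstable eigenvalue, the restriction $p<1$ is necessary.

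**Keywords:** stochastic heat equation, boundary control, output feedback, stabilization by noise, sampled-data control.

## 1. Introduction

Modal decomposition reduces the stabilization of parabolic PDEs to rank conditions on the unstable eigenspaces. For a deterministic linear plant, an unstable eigenvalue of multiplicity $d$ requires $d$ actuators and $d$ sensors [1, 2]. In 1D the eigenvalues are simple, and constructive single-channel designs are available for deterministic [3] and stochastic [4, 5] equations.

In higher dimensions, boundary output feedback was studied for linear equations in [6] and for semilinear ones in [7]. For stochastic equations, interior feedback was designed with sufficiently many actuators in [8] and with sufficiently many controlled modes in [9]. Space-dependent noise couples the modes. This coupling has to be dominated in [10], and it can destroy null controllability [11].

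Wang and Fridman [12] treated the semilinear stochastic heat equation on a box, with actuation and sensing on one face. Their LMIs give mean-square stability for small enough Lipschitz constants. They use $d$ inputs and $d$ outputs, where $d$ is the largest unstable multiplicity, and regard the noise as a perturbation. We ask whether the *noisy* plant still needs these $d$ channels.

Noise is known to be able to stabilize a system [13, 14] or to assist high-gain feedback [15]. Here it supplies missing input and output directions. We borrow several ideas. Short large inputs are a standard tool of geometric control [16]. Reaching a target by repeated bets on Brownian increments goes back to the doubling strategy and Dudley's theorem [17]. The moment factor of such a bet appears in [18]. The fixed-point step of Section 3 follows [19].

Our results are as follows. The first two assume the noise structure (A) below and hold for a generic shape function and each $p\in(0,1)$.

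- Any finite-dimensional, globally Lipschitz, multi-channel controller that gives mean-square exponential stability from the patch in (A) can be replaced by a single-channel controller (Theorem 1). The new controller does not observe the Brownian motion, and it is linear if the original one is.
- One channel gives any prescribed decay rate for any reaction coefficient and any Lipschitz constant of the drift, provided the noise is weak enough (Theorem 2). The same shape function serves for all these data.
- For linear drift with a multiple unstable eigenvalue, one actuator cannot stabilize moments of order $p\ge1$. If the noise coefficient is zero or bounded, it cannot stabilize almost surely either (Theorem 3).

The proofs give no useful bounds on sampling rates or gains.

*Notations:* $W$ is a scalar Brownian motion with respect to a filtration $\{\mathcal F_t\}$. The norm and inner product of $H=L^2(\mathcal O)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. The inner product of $L^2(\Gamma_1)$, also applied to traces, is $\langle\cdot,\cdot\rangle_{\Gamma_1}$. Norms on $\mathbb R^k$ and $H\times\mathbb R^k$ are written $|\cdot|$. Constants $C$ may change from line to line and never depend on the initial data.

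## 2. Reduction of multi-channel designs to one channel

### 2.1. System under consideration

Let $\Gamma_1=\prod_{k<M}(0,a_k)$, $\mathcal O=\Gamma_1\times(0,a_M)$ and $x=(x',x_M)$. We identify $\Gamma_1$ with the face $x_M=0$ and denote the rest of the boundary by $\Gamma_2$. As in [12], the plant is

$$
\begin{aligned}
&dz=[\Delta z+qz+f(x,z)]\,dt+g(x,z)\,dW,\qquad z(0)=z_0\in H,\\
&\partial_\nu z=\mathbf u\ \text{ on }\Gamma_1,\qquad z=0\ \text{ on }\Gamma_2 .
\end{aligned}\tag{2.1}
$$

The measurable functions $f,g$ vanish at $z=0$ and are globally Lipschitz in $z$, with constants $\sigma_f,\sigma_g$. Sections 2 and 3 use the following assumption.

**(A)** We have $g(x,z)=\gamma(x')z+x_Mg_1(x,z)$, where $\gamma\in L^\infty(\Gamma_1)$ and $g_1$ is globally Lipschitz in $z$, uniformly in $x$. On some nonempty open set $\tilde\Gamma\subset\Gamma_1$, every level set of $\gamma$ has measure zero.

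For example, (A) holds for $g=\gamma_0(x)z$ if $\gamma_0\in C^1(\bar{\mathcal O})$ is nonconstant on the face. One takes for $\tilde\Gamma$ an open set where the tangential gradient does not vanish.

The actuator and the sensor share one shape function $b\in L^2(\tilde\Gamma)$, extended by zero:

$$
\mathbf u(x',t)=b(x')u(t),\qquad y(t)=\langle b,z(t)\rangle_{\Gamma_1}.\tag{2.2}
$$

A *periodic sampled-data controller* has a finite-dimensional memory $m(t)$, initially zero, one coordinate of which is $u(t)$. The memory changes only at finitely many prescribed instants per period. There it is replaced by a Borel function of $(m,y)$, bounded by $C(|m|+|y|)$. These functions are the same in every period. The objective is

$$
\mathbb E\sup_{t\ge0}e^{p\delta t}\big(\|z(t)\|+|m(t)|\big)^p\le C\|z_0\|^p,\qquad z_0\in H.\tag{2.3}
$$

This implies both $p$th moment and almost sure exponential stability with rate $\delta$.

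### 2.2. Admissible shape functions

Let $S(t)$ be the heat semigroup with the homogeneous boundary conditions of (2.1). Throughout, time ranges over a bounded interval $[0,T]$. For

$$
v=\sum_{j\ge1}v_j(x')\sqrt{2/a_M}\,\cos\frac{(j-\frac12)\pi x_M}{a_M},
\qquad\text{put}\qquad
\|v\|_\pm^2=\sum_j j^{\pm3/2}\|v_j\|^2_{L^2(\Gamma_1)} .
$$

This defines mutually dual spaces $H_+\subset H\subset H_-$. Multiplication by $\gamma$ is bounded on each of them.

The Neumann input operator $B$ sends $\beta$ to the element with all $v_j=\sqrt{2/a_M}\,\beta$. It is bounded from $L^2(\Gamma_1)$ to $H_-$. Moreover, $\gamma B\beta=B(\gamma\beta)$, and $\langle B\beta,v\rangle=\langle\beta,v\rangle_{\Gamma_1}$ for $v\in H_+$. The eigenfunction expansion gives

$$
\begin{aligned}
&\|S(t)\|_{H\to H_+}+\|S(t)\|_{H_-\to H}\le Ct^{-3/8},\\
&\|S(t+h)-S(t)\|_{H\to H_+}\le Ch^{1/16}t^{-7/16}.
\end{aligned}\tag{2.4}
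$$

Let $\Delta'$ be the Dirichlet Laplacian on $\Gamma_1$. By the method of images,

$$
S(t)B\beta=(e^{t\Delta'}\beta)(x')\,k_t(x_M),\qquad
k_t(s)=\frac1{\sqrt{\pi t}}\sum_{l\in\mathbb Z}(-1)^le^{-(s-2la_M)^2/4t}.
$$

On $[0,a_M]$ we have $|k_t(s)|+t|\partial_tk_t(s)|\le Ct^{-1/2}e^{-s^2/8t}$. Hence

$$
\|x_M^i\,\partial_t^lS(t)B\beta\|\le Ct^{i/2-1/4-l}\|\beta\|_{L^2(\Gamma_1)},\qquad i,l\in\{0,1\}.\tag{2.5}
$$

We measure shapes by

$$
|\beta|_*^2=\int_0^\infty\|S(t)B\beta\|^2dt=\sum_n\frac{\langle\beta,\phi_n\rangle_{\Gamma_1}^2}{2\lambda_n},
$$

where $(\lambda_n,\phi_n)$ are the normalized eigenpairs of $-\Delta$. The tail of this series bounds the output residue in [12]. In the sine basis of $L^2(\Gamma_1)$, the form $|\cdot|_*^2$ is diagonal with weights tending to zero. Thus weak convergence in $L^2(\Gamma_1)$ implies convergence in $|\cdot|_*$.

Call $b\in L^2(\tilde\Gamma)$ *admissible* if

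- $\mu_j:=\langle b,\gamma^jb\rangle_{\Gamma_1}\ne0$ for all $j\ge1$, and
- the functions $P(\gamma)b$, with $P$ a polynomial, are $|\cdot|_*$-dense in $L^2(\tilde\Gamma)$.

Admissibility is unchanged when $\gamma$ is multiplied by a nonzero constant.

**Proposition 1.** *Under (A), the admissible functions form a dense $G_\delta$ subset of $L^2(\tilde\Gamma)$. If $M=2$ and $\gamma$ is positive and strictly monotone on the interval $\tilde\Gamma$, then every $b\in L^2(\tilde\Gamma)$ that is nonzero a.e. is admissible.*

*Proof.* Polynomials are dense in $L^2$ of a finite compactly supported measure on $\mathbb R$. Therefore $1_J(\gamma)b$ is an $L^2$ limit of functions $P(\gamma)b$ for every Borel set $J$. In the monotone case these limits include $1_Ib$ for all subintervals $I$, whose span is dense. Also $\mu_j>0$. This proves the second claim.

For the first, each condition $\mu_j\neq0$ is open and dense, since $\mu_j$ is a nonzero continuous quadratic form in $b$. By Baire's theorem and separability, it suffices to show that the open set

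$$
\{b:\ |P(\gamma)b-\beta|_*<\varepsilon\text{ for some }P\}
$$

is dense for each $\beta\in L^2(\tilde\Gamma)$ and $\varepsilon>0$.

Let $\Pi$ be the distribution function of $\gamma$ under normalized Lebesgue measure on $\tilde\Gamma$. By (A), $\Pi(\gamma)$ is uniformly distributed. Fix $\theta\in(0,1)$, and let $A_n\subset\tilde\Gamma$ be the set where the fractional part of $n\Pi(\gamma)$ is less than $\theta$. The image of any $L^1$ density under $\Pi(\gamma)$ is absolutely continuous. Periodic averaging therefore gives $1_{A_n}\to\theta$ weakly-$*$ in $L^\infty(\tilde\Gamma)$.

Given $b_0$, put $b_n=b_0+1_{A_n}(\beta-b_0)$. Then $\|b_n-b_0\|_{L^2}^2\to\theta\|\beta-b_0\|_{L^2}^2$. Furthermore, $\theta^{-1}1_{A_n}b_n=\theta^{-1}1_{A_n}\beta$ tends to $\beta$ weakly, hence in $|\cdot|_*$. Since $1_{A_n}$ is a Borel function of $\gamma$, it remains to take $\theta$ small and $n$ large. ∎

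### 2.3. Impulsive programs

Write $F(z)=qz+f(\cdot,z)$ and $G(z)=g(\cdot,z)$. The mild form of (2.1) is

$$
z=r+\mathcal Kz,\qquad
\mathcal Kz(t)=\int_0^tS(t-s)\big[F(z)\,ds+G(z)\,dW\big],\tag{2.6}
$$

where $r(t)=S(t)z_0+\int_0^tS(t-s)B\mathbf u(s)\,ds$. Picard iteration solves (2.6) uniquely for every predictable $r$ with $\mathbb E\int_0^T\|r\|^2dt<\infty$. For two solutions, Itô's isometry, Gronwall's inequality and (2.4) give

$$
\begin{aligned}
\mathbb E\|\mathcal Kz(t)-\mathcal Kz'(t)\|^2&\le C\int_0^t\mathbb E\|r-r'\|^2ds,\\
\mathbb E\|\mathcal Kz(t)-\mathcal Kz'(t)\|_+^2&\le C\int_0^t(t-s)^{-3/4}\,\mathbb E\|z-z'\|^2ds.
\end{aligned}\tag{2.7}
$$

If no input acts between time $s$ and the times on the left-hand sides below, the same computation gives

$$
\begin{aligned}
\mathbb E\|z(t)-z'(t)\|_+^2&\le C(t-s)^{-3/4}\,\mathbb E\|z(s)-z'(s)\|^2,\\
\mathbb E\|z(t+h)-z(t)\|_+^2&\le Ch^{1/8}(t-s)^{-7/8}\,\mathbb E\|z(s)\|^2.
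\end{aligned}\tag{2.8}
$$

All these estimates also hold conditionally on the past at the starting time.

A *program* on $[0,T]$ starts from $X_0=(z_0,m_0)$, where $m_0$ is a finite-dimensional memory. It executes finitely many instructions at distinct deterministic times in $(0,T)$. There are two kinds.

- A *read* with shape $\beta$ at time $t$ appends $\langle\beta,z(t)\rangle_{\Gamma_1}$ to the memory.
- A *push* with shape $\beta$ at time $t$ applies the boundary impulse $\alpha\beta$, that is, it adds $\alpha1_{s>t}S(s-t)B\beta$ to $r(s)$. The amplitude $\alpha$ is a function of the current memory.

The *result* $X_T$ consists of $z(T)$ and a vector-valued function of the final memory. All functions of the memory are globally Lipschitz and vanish at zero. Pushes are legitimate in (2.6) because of (2.5).

For a random quantity $Y$ that depends on $X_0$, set

$$
[\![Y]\!]=\sup_{X_0\ne0}\frac{(\mathbb E|Y|^2)^{1/2}}{|X_0|},\qquad
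[\![Y]\!]_p=\sup_{X_0\ne0}\frac{\mathbb E|Y|^p}{|X_0|^p}\quad(0<p<1).
$$

We write $[\![Y]\!]_+$ when the first expression uses the $H_+$ norm. All three satisfy the triangle inequality, and $[\![Y]\!]_p\le[\![Y]\!]^p$.

**Proposition 2.** *Every program has the following properties.*

*(a) Readings, amplitudes and states at fixed times have finite $[\![\cdot]\!]$. Suppose that, at a time $s$ without a push, the state and memory are changed by a square-integrable $\mathcal F_s$-measurable amount $Y$. Then the change $Y_T$ of the result satisfies $\mathbb E[|Y_T|^2\mid\mathcal F_s]\le C|Y|^2$. The constant does not depend on the instructions before $s$.*

*(b) Suppose that a push at $t_0$ is replaced by adapted inputs acting in $[t_0,s']$, where $s'$ precedes $T$ and the next instruction. If its contribution to $r$ changes by $\tilde r$, then*

$$
\mathbb E[|Y_T|^2\mid\mathcal F_{t_0}]\le C\,\mathbb E\Big[\int_{t_0}^T\|\tilde r\|^2dt\ \Big|\ \mathcal F_{t_0}\Big].
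$$

*The constant depends only on the plant, $s'$ and the part of the program after $s'$.*

*(c) In $[\![\cdot]\!]$, the result depends $|\cdot|_*$-continuously on each shape. With arbitrarily small error, an instruction whose shape is a linear combination can be split into instructions at nearby times, and a push can be replaced by a short rectangular pulse.*

*Proof.* For (a), apply (2.4), (2.5) and (2.7) between consecutive instructions. The argument is unchanged if some pushes are rectangular pulses.

For (b), fix $s>s'$ before $T$ and the next instruction. Since $\|\tilde r\|$ is nonincreasing after $s'$, we have $\|\tilde r(s)\|^2\le(s-s')^{-1}\int_{s'}^s\|\tilde r\|^2dt$. Now apply (2.7) and (a) at time $s$.

For pushes, (c) follows from (b) and the continuity of translations in $L^2(\mathbb R;H)$. Reads can be moved slightly earlier by (2.8). Finally, consider a read at $t$, and take $s<t$ with no instruction in $[s,t)$. Then

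$$
\langle\beta,z(t)\rangle_{\Gamma_1}=\langle S(t-s)B\beta,z(s)\rangle+\int_s^t\big\langle S(t-\tau)B\beta,\,F(z)\,d\tau+G(z)\,dW\big\rangle.\tag{2.9}
$$

Since $\|S(t)B\beta\|^2\le|\beta|_*^2/t$, the right-hand side has $[\![\cdot]\!]\le C|\beta|_*$. Apply this to the difference of two shapes and use (a). ∎

### 2.4. Directions created by the noise

The next proposition describes three short-time effects. Two opposite pushes with shape $\beta$ act as a random push with shape $\gamma\beta$. The difference of two reads with shape $\beta$ is a random multiple of a read with shape $\gamma\beta$. A read just after a push reveals its amplitude.

**Proposition 3.** *Fix $\beta,\chi\in L^2(\Gamma_1)$, and let $\xi=h^{-1/2}(W(t_0)-W(t_0-h))$. Below, $o(1)$ is deterministic, tends to zero with $h$, and is independent of $t_0$, of the solutions and of the square-integrable amplitude $\alpha$.*

*(i) Let $z,\bar z$ agree at time $t_0-h$, and let $\alpha$ be $\mathcal F_{t_0-h}$-measurable. From then on, let $z$ receive only the pushes $h^{-1/2}\alpha\beta$ at $t_0-h$ and $-h^{-1/2}\alpha\beta$ at $t_0$. Let $\bar z$ receive only the push $\xi\alpha\gamma\beta$ at $t_0$. For each fixed $\tau>0$,*

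$$
\mathbb E\|z(t_0+\tau)-\bar z(t_0+\tau)\|_+^2\le o(1)\,\mathbb E\alpha^2 .
$$

*(ii) If no input acts on $[s_0,t_0]$ and $t_0-s_0$ is bounded away from zero, then*

$$
\mathbb E\big|h^{-1/2}\langle\beta,z(t_0)-z(t_0-h)\rangle_{\Gamma_1}-\xi\langle\gamma\beta,z(t_0-h)\rangle_{\Gamma_1}\big|^2\le o(1)\,\mathbb E\|z(s_0)\|^2 .
$$

*(iii) Let $z,z'$ agree at $t_0$. From then on, let $z$ receive no input and $z'$ only the push $\alpha\beta$ at $t_0$, with $\alpha$ being $\mathcal F_{t_0}$-measurable. Then $w=z'(t_0+h)-z(t_0+h)$ satisfies*

$$
\mathbb E\|w\|^2\le Ch^{-1/2}\,\mathbb E\alpha^2,\qquad
\mathbb E\big|\sqrt{\pi h}\,\langle\chi,w\rangle_{\Gamma_1}-\alpha\langle\chi,\beta\rangle_{\Gamma_1}\big|^2\le o(1)\,\mathbb E\alpha^2 .
$$

*Proof.* Put

$$
D_h(t)=h^{-1/2}\big(S(t)-1_{t>h}S(t-h)\big)B\beta,\qquad E_h(t)=D_h(t)-h^{-1/2}1_{t\le h}B\beta .
$$

We first show that

$$
\int_0^T\|D_h\|\,dt+\int_0^T\|x_MD_h\|^2dt+\int_0^T\|E_h\|_-^2dt\to0 .\tag{2.10}
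$$

For $t\ge2h$, (2.5) gives $\|D_h(t)\|\le Ch^{1/2}t^{-5/4}$ and $\|x_MD_h(t)\|\le Ch^{1/2}t^{-3/4}$. For $t<2h$, apply (2.5) to the two terms of $D_h$ separately. The first two integrals are thus $O(h^{1/4})$ and $O(h^{1/2})$.

The $n$th coefficient of $E_h(t)$ is that of $B\beta$ times a scalar function of $t$. The square of this function has integral at most

$$
(1-e^{-\lambda_nh})^2\Big(1+\frac1{2\lambda_nh}\Big)\le2\min\{1,\lambda_nh\}.
$$

Since $B\beta\in H_-$, dominated convergence completes the proof of (2.10).

(i) Move the time origin to $t_0-h$. Put $\varphi(t)=1_{t>0}S(t)B(\gamma\beta)$ and $e=z-\bar z-\alpha D_h$. Then

$$
e(t)=\mathcal Kz(t)-\mathcal K\bar z(t)-\alpha\xi\varphi(t-h).
$$

We have $\|F(z)-F(\bar z)\|\le C(\|e\|+|\alpha|\|D_h\|)$. By (A),

$$
G(z)-G(\bar z)=\alpha h^{-1/2}1_{t\le h}B(\gamma\beta)+\alpha\gamma E_h+R,\qquad
\|R\|\le C\big(\|e\|+|\alpha|\|x_MD_h\|\big).
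$$

The stochastic convolution of the first term, minus $\alpha\xi\varphi(t-h)$, equals

$$
\alpha h^{-1/2}\int_0^h[\varphi(t-s)-\varphi(t-h)]\,dW(s).
$$

Consequently $\mathbb E\|e(t)\|^2\le C\int_0^t\mathbb E\|e\|^2ds+C\epsilon_h(t)\,\mathbb E\alpha^2$, where

$$
\begin{aligned}
\epsilon_h(t)={}&\Big(\int_0^T\|D_h\|ds\Big)^2+\int_0^T\|x_MD_h\|^2ds+\int_0^t(t-s)^{-3/4}\|E_h(s)\|_-^2ds\\
&+\frac1h\int_0^h\|\varphi(t-s)-\varphi(t-h)\|^2ds .
\end{aligned}
$$

By (2.10) and the continuity of translations, $\int_0^T\epsilon_h\,dt\to0$. Gronwall's inequality gives $\int_0^T\mathbb E\|e\|^2dt\le o(1)\mathbb E\alpha^2$. Also $D_h\to0$ uniformly on $[\tau/2,T]$. The claim follows by averaging the first inequality of (2.8) over $s\in[\tau/2,3\tau/4]$.

(ii) Let $s=(s_0+t_0)/2$. By (2.8), $z$ is bounded and Hölder continuous on $[s,t_0]$ in the mean-square $H_+$ norm, with constants controlled by $(\mathbb E\|z(s_0)\|^2)^{1/2}$. By (2.9), the scaled difference of the readings equals

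$$
\langle D_h(t_0-s),z(s)\rangle+\int_s^{t_0}\big\langle D_h(t_0-t),\,F(z)\,dt+[\gamma z+x_Mg_1(\cdot,z)]\,dW\big\rangle .
$$

The first term tends to zero, and so do the terms containing $F$ and $g_1$, by (2.10). In the remaining term, the contribution of $E_h$ tends to zero because $|\langle E_h,\gamma z\rangle|\le C\|E_h\|_-\|z\|_+$. What is left is

$$
h^{-1/2}\int_{t_0-h}^{t_0}\langle\gamma\beta,z(t)\rangle_{\Gamma_1}\,dW(t).
$$

Hölder continuity allows us to freeze the integrand at $t_0-h$.

(iii) The first bound follows from (2.5) and (2.7). Inserting it into the second line of (2.7) gives

$$
\mathbb E\|w-\alpha S(h)B\beta\|_+^2\le C\,\mathbb E\alpha^2\int_0^h(h-s)^{-3/4}s^{-1/2}ds\le Ch^{-1/4}\,\mathbb E\alpha^2 .
$$

Finally, $\sqrt{\pi h}\,k_h(0)\to1$ and $e^{h\Delta'}\beta\to\beta$. ∎

The random factor $\xi$ can be removed by repeated correction. This is where $p<1$ is needed.

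**Proposition 4.** *Assume (A), let $b$ be admissible, and let $0<p<1$. The result of any program with shapes in $L^2(\tilde\Gamma)$ can be approximated arbitrarily well in $[\![\cdot]\!]_p$ by that of a program whose only shape is $b$, with rectangular pulses in place of pushes. The approximating program is linear if the given one is.*

*Proof.* For a standard Gaussian variable $\xi$, Taylor expansion gives

$$
\rho:=\mathbb E|1-\kappa\xi|^p=1-\tfrac12p(1-p)\kappa^2+o(\kappa^2),\qquad\kappa\to0 .
$$

Fix $\kappa>0$ such that $\rho<1$.

By Proposition 2(c), we may assume that each shape is of the form $\gamma^jb$. Call $j$ its degree. It suffices to replace one instruction of degree $j\ge1$, with arbitrarily small error, by finitely many instructions of lower degree. Finitely many such replacements leave only degree zero, and Proposition 2(c) then turns the pushes into pulses. Let the instruction occur at $t_0$, and put $\beta=\gamma^{j-1}b$.

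*One round for a push.* Let $\alpha$ be the amplitude, which is already known shortly before $t_0$. Fix $s'>t_0$ before $T$ and the next instruction. For small $h$ and $\tau$, replace the push by three steps.

1. Push $\kappa h^{-1/2}\alpha\beta$ at $t_0-h$, and push $-\kappa h^{-1/2}\alpha\beta$ at $t_0$.
2. Read with shape $b$ at $t_0+\tau$, and put $\hat\alpha=\sqrt{\pi\tau}\,\langle b,z(t_0+\tau)\rangle_{\Gamma_1}/\mu_j$.
3. Push $\alpha'\gamma^jb$ at $t_0+2\tau<s'$, where $\alpha'=\alpha-\hat\alpha$.

Consider first the ideal run in which step 1 is replaced by the push $\kappa\xi\alpha\gamma^jb$ at $t_0$, with $\xi$ as in Proposition 3. The solution without that push contributes $O(\tau^{1/8})$ to $\hat\alpha$, by (2.8). Hence Proposition 3(iii) gives $[\![\hat\alpha-\kappa\xi\alpha]\!]\to0$ as $\tau\to0$, uniformly in $h$.

The two amplitudes of the ideal run thus add up to $\alpha+o(1)$, and they are applied at times that tend to $t_0$. By Proposition 2(b) and the continuity of translations, its result tends to the original result in $[\![\cdot]\!]$, uniformly in $h$.

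For fixed $\tau$, Propositions 3(i) and 2(a) show that the readings and results of the actual and ideal runs differ by $o(1)$ as $h\to0$. Choose $\tau$ and then $h$. Both the change of the result and $\alpha'-(1-\kappa\xi)\alpha$ become arbitrarily small in $[\![\cdot]\!]$. Since $\xi$ is independent of $\alpha$,

$$
[\![\alpha']\!]_p\le\rho\,[\![\alpha]\!]_p+o(1).\tag{2.11}
$$

*One round for a read.* Let $Y=\langle\gamma^jb,z(t_0)\rangle_{\Gamma_1}$ be the original reading. Take $h$ so small that $t_0-3h$ is positive and follows the previous instruction. Replace the read by three steps.

1. Read with shape $\beta$ at $t_0-3h$ and $t_0-2h$. Let $\eta$ be $h^{-1/2}$ times the increment.
2. Push $-\kappa\eta\sqrt{\pi h}\,b/\mu_j$ at $t_0-h$.
3. Read with shape $\gamma^jb$ at $t_0$, obtaining $Y'$. Use $Y'+\kappa\eta$ wherever $Y$ was used.

Put $Y^-=\langle\gamma^jb,z(t_0-3h)\rangle_{\Gamma_1}$, and let $\xi$ be the normalized Brownian increment on $[t_0-3h,t_0-2h]$. By (2.8) and Proposition 3(ii),(iii), we have in $[\![\cdot]\!]$

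$$
Y=Y^-+o(1),\qquad\eta=\xi Y^-+o(1),\qquad Y'=Y-\kappa\eta+o(1).
$$

The state at $t_0$ changes by $O(h^{1/4})$, by the first bound in Proposition 3(iii). Thus the result changes by $o(1)$, by Proposition 2(a). Since $Y'=(1-\kappa\xi)Y^-+o(1)$ and $\xi$ is independent of $Y^-$,

$$
[\![Y']\!]_p\le\rho\,[\![Y]\!]_p+o(1).\tag{2.12}
$$

*Iteration.* Each round replaces the instruction by one instruction of degree $j$ and several of lower degree. Apply the next round to the one of degree $j$, keeping all new pushes before $s'$ in the first case. Choose the errors of all rounds so that their sum in $[\![\cdot]\!]_p$ is less than $\varepsilon$. By (2.11) or (2.12), after $k$ rounds the remaining amplitude or reading has $[\![\cdot]\!]_p\le C\rho^k+\varepsilon$.

Now delete that push, or replace that reading by zero. By Proposition 2(a),(b) and conditional Jensen's inequality, the result changes by at most $C(\rho^k+\varepsilon)$ in $[\![\cdot]\!]_p$. This constant is independent of $k$ and $\varepsilon$. Indeed, for a push, the program after $s'$ is unchanged and ignores the new readings. For a read, the later instructions receive only the sum of the last reading and the corrections $\kappa\eta$, and they process it exactly as they processed $Y$.

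It remains to take $\varepsilon$ small and $k$ large. All added operations are linear, and none uses the values of $W$. ∎

### 2.5. Exponential stability in the $p$th moment

Consider a controller with any finite number $d$ of channels,

$$
\dot\zeta=\Phi(\zeta,\mathbf y),\qquad
\mathbf u=\sum_{i=1}^db_i\Psi_i(\zeta),\qquad
\mathbf y=\big(\langle c_i,z\rangle_{\Gamma_1}\big)_{i=1}^d .\tag{2.13}
$$

Here $\zeta$ is finite-dimensional, $b_i,c_i\in L^2(\tilde\Gamma)$, and $\Phi,\Psi_i$ are globally Lipschitz and vanish at zero. Suppose that the mild solution $X=(z,\zeta)$ satisfies

$$
\mathbb E|X(t)|^2\le De^{-2\delta_0t}|X_0|^2\qquad\text{for all }X_0\text{ and }t\ge0.\tag{2.14}
$$

Given $0<\delta<\delta_0$, fix $T$ with $\sqrt De^{-\delta_0T}<e^{-\delta T}$. We first approximate this closed loop on $[0,T]$ by a program.

By (2.4), $\|S(t)B\|_{L^2(\Gamma_1)\to H_+}\le Ct^{-3/4}$. The mild formula, (2.4) and the singular Gronwall inequality [20, Sec. 7.1] then give

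$$
[\![X(t)]\!]\le C,\qquad[\![z(t)]\!]_+\le Ct^{-3/8},\qquad[\![z(t+h)-z(t)]\!]_+\le Ch^{1/16}t^{-7/16}.
$$

Take a uniform grid of step $\ell$, let $\underline t$ be the last grid point not exceeding $t$, and set $\mathbf y(0)=0$. The preceding bounds imply

$$
\eta_\ell:=\sup_{t\le T}[\![\zeta(t)-\zeta(\underline t)]\!]+\int_0^T[\![\mathbf y(t)-\mathbf y(\underline t)]\!]\,dt\to0\qquad(\ell\to0).
$$

Let $(z',\zeta')$ be the closed loop in which the output and input are sampled at grid points and held. Put

$$
\mathcal E(t)=\sup_{s\le t}\big([\![z(s)-z'(s)]\!]_+^2+[\![\zeta(s)-\zeta'(s)]\!]^2\big).
$$

This is finite because the term $S(t)z_0$ cancels. Subtracting the two mild equations and the two controller equations yields

$$
\mathcal E(t)\le C\eta_\ell^2+C\int_0^t(t-s)^{-3/4}\mathcal E(s)\,ds .
$$

Hence $\mathcal E(T)\to0$ as $\ell\to0$.

For fixed $\ell$, switch each held input off a time $\ell'$ before the next grid point. This changes its contribution to $r$ by $O(\ell'^{1/4})$ in $[\![\cdot]\!]_+$, uniformly in time, so the change of the result tends to zero with $\ell'$. By the proof of Proposition 2(b), each remaining pulse can be replaced by a Riemann sum of pushes. Simultaneous reads can be separated by (2.8). We obtain a program whose result is arbitrarily close to $X(T)$ in $[\![\cdot]\!]$.

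Proposition 4 now provides a single-channel program with rectangular pulses such that

$$
\mathbb E|X_T|^p\le\theta e^{-p\delta T}|X_0|^p\qquad\text{for some }\theta<1.\tag{2.15}
$$

Repeat it periodically, using the result of each period as the data for the next. Conditioning at the times $kT$ gives $\mathbb E|X_{kT}|^p\le\theta^ke^{-p\delta kT}|X_0|^p$.

Within a period the input is piecewise constant. Proposition 2(a) and the maximal inequality for stochastic convolutions with a contraction semigroup [21, Ch. 6] give

$$
\mathbb E\sup_{t\le T}\big(\|z(t)\|+|m(t)|\big)^2\le C|X_0|^2 .
$$

Apply this conditionally on each period, use Jensen's inequality, and sum over $k$. This yields (2.3) and proves the following theorem.

**Theorem 1.** *Consider (2.1) under (A), and let $b$ be admissible. Suppose that a controller (2.13), with any finite number of shapes in $L^2(\tilde\Gamma)$, achieves (2.14). Then for every $p\in(0,1)$ and $\delta\in(0,\delta_0)$ there is a periodic sampled-data controller for the single channel (2.2) that achieves (2.3). It can be chosen linear if (2.13) is linear.*

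**Remark 1.** The controller of [12] has the form (2.13), and its Lyapunov inequality gives (2.14). For noise satisfying (A) with $\tilde\Gamma=\Gamma_1$, the Lipschitz constants certified there therefore remain valid with one channel, in the sense of (2.3). Unlike that controller, ours depends on $\gamma$.

Here we refer to the version of [12] whose lifting functions solve the elliptic problem on all of $\mathcal O$. Extending a lifting function by zero from a subdomain generally creates a jump of its normal derivative, and hence an interior source. We do not use that variant.

## 3. Arbitrary Lipschitz drift for weak noise

We now dispense with the given controller (2.13). Put $L=|q|+\sigma_f$ and fix $\varepsilon\in(0,\frac12]$. Let $(s_i,\beta_i)_{i\ge1}$ be dense in $(0,1)\times L^2(\tilde\Gamma)$, with distinct $s_i$. Consider

$$
\partial_tv=\Delta v+V(x,t)v,\qquad|V|\le L,\tag{3.1}
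$$

with the homogeneous boundary conditions of (2.1).

We use the following unique continuation theorem [22]. Let $V$ be bounded, $\mathcal O'$ a connected open set and $I$ an open interval. If $v\in L^2_{\rm loc}(I;H^2_{\rm loc}(\mathcal O'))$ solves $\partial_tv=\Delta v+Vv$ and vanishes on $\mathcal O''\times I$ for some nonempty open $\mathcal O''\subset\mathcal O'$, then $v=0$ on $\mathcal O'\times I$.

**Proposition 5.** *There is $n=n(\varepsilon,L)$ such that, for all $V$ and all solutions of (3.1),*

$$
\|v(1)\|\le n\big|\big(\langle\beta_i,v(s_i)\rangle_{\Gamma_1}\big)_{i=1}^n\big|+\varepsilon\|v(0)\|.\tag{3.2}
$$

*Proof.* Otherwise, for each $n$ there is a violating pair $(V_n,v_n)$ with $\|v_n(0)\|=1$. Along a subsequence, $V_n\to V$ weakly-$*$ and $v_n(0)$ converges weakly. By the Aubin–Lions lemma we may also assume $v_n\to v$ in $L^2(0,1;H)$. Then $V_nv_n\to Vv$ weakly, so $v$ solves (3.1).

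For each $t>0$, the mild formula shows that $v_n(t)$ is bounded in $H^1(\mathcal O)$ and converges weakly to $v(t)$. Hence $\|v(1)\|\ge\varepsilon$. Since $\|v_n(1)\|\le e^L$, we also get $\langle\beta_i,v(s_i)\rangle_{\Gamma_1}=0$ for all $i$.

Thus both the trace and the normal derivative of $v$ vanish on $\tilde\Gamma\times(0,1)$. Its extension by zero solves the equation in $\mathcal O\cup(\tilde\Gamma\times(-1,0])$. Interior regularity and unique continuation give $v=0$, a contradiction. ∎

Introduce two linear programs on $[0,1]$.

- The *observation program* starts from a state $v$ and reads with shape $\beta_i$ at time $s_i$, for $i\le n$. For $g=0$, denote its final state by $Z(v)$ and its readings by $Y(v)$.
- The *actuation program* starts from $(w,\alpha)\in H\times\mathbb R^n$ and pushes $\alpha_i\beta_i$ at time $1-s_i$. For $g=0$, denote its final state by $N(w,\alpha)$.

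The maps $Z$ and $N(\cdot,\alpha)$ are Lipschitz with constant $e^L$.

**Proposition 6.** *There is a Borel map $\Theta:\mathbb R^n\to\mathbb R^n$ with $|\Theta(\hat y)|\le C|\hat y|$ such that, for all $v,w\in H$ and $\hat y\in\mathbb R^n$,*

$$
\|N(w,\Theta(\hat y))\|\le8e^L\varepsilon\|v\|+C\big(\|w-Z(v)\|+|\hat y-Y(v)|\big).\tag{3.3}
$$

*Here $C$ depends only on $L$, $\varepsilon$ and $n$. If $f$ is linear in $z$, then $\Theta$ can be chosen linear.*

*Proof.* We first find, for each $w$, a vector $\alpha(w)$ such that

$$
|\alpha(w)|\le2n\|w\|,\qquad\|N(w,\alpha(w))\|\le2\varepsilon\|w\|.\tag{3.4}
$$

Take $\alpha(0)=0$, and let $w\ne0$. Denote by $N_V(w,\alpha)$ the result of the actuation program for the linear equation (3.1). If $\psi$ solves (3.1) with the potential $V(x,1-t)$, then

$$
\langle N_V(w,\alpha),\psi(0)\rangle=\langle w,\psi(1)\rangle+\sum_{i\le n}\alpha_i\langle\beta_i,\psi(s_i)\rangle_{\Gamma_1}.
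$$

By (3.2), the minimum of the right-hand side over $|\alpha|\le n\|w\|$ is at most $\varepsilon\|w\|\|\psi(0)\|$. The separation theorem gives some $\alpha$ in that ball with $\|N_V(w,\alpha)\|\le\varepsilon\|w\|$. Therefore the strictly convex quadratic function

$$
Q_V(\alpha)=n^{-2}|\alpha|^2+\varepsilon^{-2}\|N_V(w,\alpha)\|^2
$$

has minimum at most $2\|w\|^2$.

Let $z_\alpha$ be the noise-free nonlinear trajectory with data $(w,\alpha)$. For $\eta>0$, define pointwise

$$
V_\alpha=\frac{F(z_\alpha)z_\alpha}{z_\alpha^2+\eta^2},\qquad\text{so that}\qquad|V_\alpha|\le L,\quad|F(z_\alpha)-V_\alpha z_\alpha|\le L\eta .
$$

The potential $V_\alpha$ is continuous in $\alpha$ with respect to convergence in measure. By dominated convergence and Gronwall's inequality, the affine map $N_{V_\alpha}(w,\cdot)$ is continuous in $\alpha$. Hence $\alpha\mapsto\arg\min Q_{V_\alpha}$ is a continuous self-map of the ball of radius $2n\|w\|$.

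Brouwer's theorem gives a fixed point. There, Gronwall's inequality yields $\|N(w,\alpha)\|\le\sqrt2\,\varepsilon\|w\|+C\eta$. Taking $\eta$ small proves (3.4).

Next put $J(v,\hat y)=n|Y(v)-\hat y|+\varepsilon\|v\|$. Fix a dense sequence in $H$ that begins with $0$, and let $\hat v$ be its first member satisfying

$$
J(\hat v,\hat y)\le2\inf_vJ(v,\hat y).
$$

Such a member exists: for $\hat y=0$ it is $0$, and otherwise the infimum is positive because $|Y(v)|\le C\|v\|$. Define $\Theta(\hat y)=\alpha(Z(\hat v))$. This map is Borel. Its bound follows from $\varepsilon\|\hat v\|\le2J(0,\hat y)=2n|\hat y|$.

The difference of two uncontrolled noise-free trajectories solves an equation (3.1). Thus (3.2) gives

$$
\|Z(v)-Z(\hat v)\|\le J(v,\hat y)+J(\hat v,\hat y)\le3J(v,\hat y).
$$

Using (3.4), we obtain

$$
\begin{aligned}
\|N(w,\Theta(\hat y))\|&\le e^L\|w-Z(\hat v)\|+2\varepsilon\|Z(\hat v)\|\\
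&\le e^L\|w-Z(v)\|+6e^LJ(v,\hat y)+2\varepsilon e^L\|v\|,
\end{aligned}
$$

which is (3.3).

If $f=f_0(x)z$, let $\alpha(w)$ minimize $Q_{q+f_0}$ and let $\hat v$ minimize $n^2|Y(v)-\hat y|^2+\varepsilon^2\|v\|^2$. Both choices are linear and satisfy the inequalities used above. ∎

Now let $\sigma_g\le\sigma_0\le1$. Subtract the noisy and noise-free mild equations and use $\|G(z)\|\le\sigma_0\|z\|$. As in (2.7), the results of the two programs differ from $(Z,Y)$ and $N$ by at most $C\sigma_0$ in $[\![\cdot]\!]$. This constant is independent of $g$, and depends on $q,f$ only through $L$.

By Jensen's inequality, it suffices to prove (2.3) for $p\in[\frac12,1)$. Use Proposition 4 to replace both programs by single-channel ones, with errors at most $\sigma_0^p$ in $[\![\cdot]\!]_p$. The controller has period $2$ and works as follows.

1. It runs the new observation program, which produces a state $w$ and a stored vector $\hat y$.
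2. It runs the new actuation program with memory $\alpha=\Theta(\hat y)$.
3. It clears its memory.

With constants independent of $p$, $g$ and $b$,

$$
\begin{aligned}
\mathbb E\big(\|w-Z(z_0)\|+|\hat y-Y(z_0)|\big)^p&\le C\sigma_0^p\|z_0\|^p,\\
\mathbb E\big[\|z(2)-N(w,\Theta(\hat y))\|^p\mid\mathcal F_1\big]&\le C\sigma_0^p\big(\|w\|+|\hat y|\big)^p .
\end{aligned}
$$

Together with (3.3), these give

$$
\mathbb E\|z(2)\|^p\le\big[(8e^L\varepsilon)^p+C\sigma_0^p\big]\|z_0\|^p .
$$

Given $\delta>0$, first choose $\varepsilon$ with $(8e^L\varepsilon)^{1/2}\le e^{-2\delta}/4$. Then choose $\sigma_0$ with $C\sigma_0^{1/2}\le e^{-2\delta}/4$. We obtain (2.15) with $T=2$ and $\theta=\frac12$. Since $|\Theta(\hat y)|\le C|\hat y|$, the argument following (2.15) applies and proves our second result.

**Theorem 2.** *For every box $\mathcal O$, nonempty open patch $\tilde\Gamma\subset\Gamma_1$, and $L,\delta>0$, there is $\sigma_0>0$ with the following property. Let $|q|+\sigma_f\le L$, let $g$ satisfy (A) on $\tilde\Gamma$ with $\sigma_g\le\sigma_0$, and let $b$ be admissible. Then for every $p\in(0,1)$ there is a periodic sampled-data controller for the single channel (2.2) that achieves (2.3). It can be chosen linear if $f$ is linear in $z$.*

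**Remark 2.** Both controllers also give noise-to-state stability in the $p$th moment. Add to (2.1) a term $g_0(x)\Sigma(t)\,dW_0$, where $g_0\in H$, $\Sigma$ is deterministic and bounded, and $W_0$ is another $\mathcal F_t$-Brownian motion. By (2.4), its contribution to $r(t)$ over one period is at most $C\sup|\Sigma|$ in the mean-square $H_+$ norm.

The programs are Lipschitz, so their results change by the same order, and (3.3) allows for such errors. The right-hand side of (2.15) thus gains a term $C\sup|\Sigma|^p$. Iteration gives

$$
\mathbb E\|z(t)\|^p\le Ce^{-p\delta t}\|z_0\|^p+C\sup_{s\le t}|\Sigma(s)|^p .
$$

## 4. Limitations of a small number of actuators

In this section $f=0$, and (A) is not assumed. Let $\lambda<q$ be an eigenvalue of $-\Delta$ with multiplicity greater than $d$. For any shapes $b_1,\dots,b_d$, there is a unit eigenfunction $\phi$ for $\lambda$ with $\langle b_i,\phi\rangle_{\Gamma_1}=0$ for all $i$.

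Take $z_0=\phi$ and $\mathbf u=\sum_ib_iu_i$, where the $u_i$ are predictable with locally square-integrable paths. They may use the full state and $W$. The solution is defined by localization, and

$$
\mathcal M(t):=e^{(\lambda-q)t}\langle z(t),\phi\rangle=1+\int_0^te^{(\lambda-q)s}\langle G(z),\phi\rangle\,dW
$$

is a continuous local martingale with $|\mathcal M|\le\|z\|$.

Suppose that $z(t)\to0$ almost surely. For $R>1$, let $\tau_R$ be the first time at which $|\mathcal M|=R$. Optional stopping and bounded convergence give $1\le R\,\mathbb P(\tau_R<\infty)$.

If the inputs have finite expected energy on bounded intervals, then $\mathcal M$ is a true martingale, so $\mathbb E\mathcal M(t)=1$.

If $g$ is bounded, then $\mathcal M$ is bounded in mean square, and its limit has expectation $1$. If $g=\sigma z$ with constant $\sigma$, then

$$
\langle z(t),\phi\rangle=\exp\big[(q-\lambda-\sigma^2/2)t+\sigma W(t)\big],
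$$

which almost surely does not tend to zero when $\sigma^2\le2(q-\lambda)$. These observations prove the following.

**Theorem 3.** *Let $f=0$, and let some eigenvalue $\lambda<q$ have multiplicity greater than $d$. For any $d$ actuator shapes there is a unit initial state such that the following hold for all inputs as above.*

*(i) If $z(t)\to0$ almost surely, then $\mathbb P(\sup_t\|z(t)\|\ge R)\ge1/R$ for all $R>1$. In particular, (2.3) fails for every $p\ge1$.*

*(ii) If the inputs have finite expected energy on bounded intervals, then $\mathbb E\|z(t)\|\ge e^{(q-\lambda)t}$.*

*(iii) If $g$ is bounded, or if $g=\sigma z$ with constant $\sigma^2\le2(q-\lambda)$, then $\mathbb P(z(t)\to0)<1$.*

**Remark 3.** For a unit initial state, (2.3) bounds the probability in (i) by $CR^{-p}$. Hence, for the plants covered by both Theorem 2 and Theorem 3 with $d=1$, the supremum of the achievable tail exponents of the overshoot is exactly $1$.

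## 5. Example

Take the 2D data of [12]: $a_1=\sqrt{1.5}$, $a_2=1$ and $q=28.8$. The modes $(2,1)$ and $(1,2)$ share the eigenvalue $35\pi^2/12\approx28.786<q$, and [12] uses two inputs and two outputs.

Let $f=0$. By Theorem 3(iii), no single actuator stabilizes the plant almost surely when $g=0$, when $g=\sigma\sin z$, or when $g=\sigma z$ with $|\sigma|\le0.16$.

Now let $g=\sigma x_1z$ with $\sigma>0$, and take $b\equiv1$. The actuator heats the edge uniformly, and the sensor measures the integral of the temperature over it. Both miss the unstable mode $(2,1)$, whose trace is proportional to $\sin(2\pi x_1/a_1)$. The shape $\gamma b=\sigma x_1$ created by the noise reaches this mode, since

$$
\int_0^{a_1}x_1\sin\frac{2\pi x_1}{a_1}\,dx_1=-\frac{a_1^2}{2\pi}\ne0 .
$$

By Proposition 1, $b$ is admissible. For any $\delta>0$, all sufficiently small $\sigma>0$ and any $p\in(0,1)$, Theorem 2 provides a linear single-channel controller that achieves (2.3). With a nonlinear controller, the same actuator and sensor handle $f=K\sin z$ for every $K$, the allowed range of $\sigma$ depending on $K$ and $\delta$.

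## 6. Conclusions

Under (A), weak multiplicative noise allows one boundary actuator and one boundary sensor to stabilize any globally Lipschitz heat equation on a box, almost surely and in any prescribed moment of order below one. For linear drift, the multiplicity bound on the number of actuators returns at order one. Quantitative sampling rates, time-invariant controllers and noise driven by several Brownian motions remain open.
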